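# Sharp Conditions for Efficient Private Minimum Hellinger Distance Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum Hellinger distance estimators combine efficiency with resistance to model misspecification. Deng and Vidyashankar (2025) constructed efficient versions satisfying Hellinger differential privacy (HDP), with a privacy guarantee that is conditional on the observed dataset. We construct an estimator that is private on every dataset, and we determine exactly when privacy and efficiency are compatible. For a possibly misspecified model, an efficient $\epsilon_n$-HDP estimator of the minimum Hellinger distance functional exists if and only if a smoothness index exceeds $1/2$ and $\sqrt n\,\omega(1/(n\sqrt{\epsilon_n}))\to0$. Here $\omega$ is a tail modulus of the influence function. A single estimator, with no bandwidth or clipping level to select, is efficient throughout this region. The same criterion holds for pure differential privacy.

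## 1 Introduction

A curator who publishes a fitted model faces two risks. The release may disclose information about an individual, and the model may be wrong. Differential privacy (DP) (Dwork et al., 2006) addresses the first. The minimum Hellinger distance estimator (MHDE) of Beran (1977) addresses the second: it targets the parameter $T(g)$ whose model density is closest to the sampling density $g$, and it loses no efficiency when the model is correct.

Deng and Vidyashankar (2025), hereafter DV, introduced HDP and a private MHDE (PMHDE). Their main result, Theorem 42, gives the PMHDE the limit law of the MHDE for budgets $\epsilon_n\ge c_0n^{-\beta}$, where $\beta<2/p-1$ and $p\in(1,2)$. The noise is calibrated to a sensitivity of order $n^{-1/p}$. This is valid only around datasets whose kernel estimate satisfies a lower bound, their assumption (U3), and DV note that the privacy guarantee is conditional in this sense. Their sensitivity bound for arbitrary datasets has order $n^{-1/2}$ and gives only consistency.

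This paper removes the conditioning and replaces the sufficient condition on the budget by a necessary and sufficient one (Theorem 8). Consider fitting the model $N(\theta,1)$ to $N(0,\sigma^2)$ data. For $\sigma\le1$, efficient private estimation of $T$ is possible exactly when
$$\epsilon_n\gg n^{-2\sigma^2/(1+\sigma^2)}\log n .$$
For $\sigma>1$, it is possible exactly when $\epsilon_n\gg1/n$. At $\sigma=1$ the threshold is $(\log n)/n$, whereas (U3) restricts DV to $\beta<3/7$ (see Section 4).

Efficient private estimation in parametric models goes back to Smith (2008, 2011). Private M-estimation is studied by Chaudhuri and Hsu (2012), Avella-Medina (2021), and Avella-Medina et al. (2023). Efficiency under local privacy is treated by Steinberger (2024) and Kormos and van der Vaart (2026). These results do not give the threshold for $T$, whose estimating equation is nonlinear in the density and whose influence function involves $g^{-1/2}$. The principle that a modulus of continuity governs private error appears in Asi and Duchi (2020) and McMillan et al. (2022). Our privacy lower bound uses a standard coupling (see Acharya et al., 2018), and our smoothness lower bound adapts the perturbations of Bickel and Ritov (1988) and Birgé and Massart (1995).

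The construction has two parts. The first is a mechanism for integrals of the square root of a density estimate. It borrows dyadic splitting from private summation (Dong et al., 2024) and cosine-squared noise from Farokhi and Sandberg (2019). The second is the spacing density estimator associated with the entropy estimator of Vasicek (1976); see Park and Park (2003). Spacing methods are known to be efficient at a correctly specified model (Ekström et al., 2020). We show that this density estimator has $L_1$ sensitivity $2/n$ although its cells depend on the data, and that it gives an efficient MHDE under minimal smoothness.

Section 2 contains notation and the mechanism. Section 3 develops the estimator and the main theorem. Examples are in Section 4, extensions in Section 5, and proofs in Section 6.

## 2 Background, notations, and a layered mechanism

Datasets $D,D'\in\mathbb R^n$ are adjacent if they differ in one entry. Write $HD^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A mechanism is $\epsilon$-HDP, $0<\epsilon\le2$, if its output laws at every adjacent pair satisfy $HD^2\le\epsilon$. We use the following facts.

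- HDP is preserved by post-processing, and an adaptive composition is HDP with the sum of the budgets (DV, Theorem 10).
- Under $\epsilon$-HDP, adjacent output laws are within $\sqrt\epsilon$ in total variation (TV), since $\mathrm{TV}\le HD$.
- A pure $\sqrt\epsilon$-DP mechanism is $\epsilon$-HDP (DV, Proposition 20).

The symbol $|\cdot|$ denotes the Euclidean norm, the operator norm, or the length of an interval. We write $\langle v,v'\rangle=\int vv'\,dx$, entrywise, and $\|\cdot\|_I$ for the $L_2(I)$ norm. A subdensity is a function $q\ge0$ with $\int q\le1$, and $q(I)=\int_Iq$. Positive constants $C,c_0$ may change from line to line.

**Definition 1.** A subdensity-valued estimator $\hat g$ is *stable* if $\|\hat g_D-\hat g_{D'}\|_1\le2/n$ for all adjacent $D,D'$.

The kernel estimators of DV, truncated or not, are stable. For $v\in L_2$, possibly vector valued, and a subdensity $q$, set
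$$\Lambda(v,q;B)=\int(|v|\sqrt q-Bq)_+,\qquad \Omega(v,q;t)=\inf_{B>0}\{Bt+\Lambda(v,q;B)\}.$$
Pointwise bounds on the integrand give
$$\Lambda(v,q;B)\le\frac{\|v\|_2^2}{4B},\qquad \Lambda(v+v',q;B+B')\le\Lambda(v,q;B)+\Lambda(v',q;B').\tag{1}$$
The function $\Omega$ is concave and nondecreasing in $t$. By (1) it is subadditive in $v$, and
$$\Omega(v,q;t)\le\|v\|_2\sqrt t,\qquad \Omega(v,q;at)\le a\,\Omega(v,q;t)\quad(a\ge1).\tag{2}$$

We now describe how to release $\langle v,\sqrt{\hat g}\rangle$ for real $v\in L_2$. For $j\in\mathbb Z$, define $\chi_j$ on $[0,\infty)$ to be one at $2^j$, zero outside $(2^{j-1},2^{j+1})$, and linear on $[2^{j-1},2^j]$ and $[2^j,2^{j+1}]$. Extend it to an odd function, so that $\sum_j2^j\chi_j(y)=y$. The layers
$$V_j=\int_{\{\hat g>0\}}\hat g\,\chi_j(v/\sqrt{\hat g})$$
then satisfy $\sum_j2^jV_j=\langle v,\sqrt{\hat g}\rangle$.

Let $\xi_j$ be i.i.d. with density $\cos^2(\pi y/2)$ on $[-1,1]$. Put $\tau=2\pi/(n\sqrt\epsilon)$ and $S_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$. The *layered mechanism* is
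$$M_\epsilon(v)=\sum_{j\in\mathbb Z}2^jS_\tau(V_j+\tau\xi_j).$$

**Theorem 2.** *If $\hat g$ is stable, then $M_\epsilon(v)$ is $\epsilon$-HDP. For every dataset and every value of the noise, the series converges absolutely and*
$$|M_\epsilon(v)-\langle v,\sqrt{\hat g}\rangle|\le32\pi\,\Omega\big(v,\hat g;1/(n\sqrt\epsilon)\big).$$

The error is thus, up to a constant, that of the best clipping level $B$, although no level is selected. This uses a feature that HDP has and pure DP lacks: it permits bounded additive noise.

## 3 Private minimum Hellinger distance estimation

### 3.1 Minimum Hellinger distance estimation

Let $\{f_\theta:\theta\in\Theta\}$ be densities on $\mathbb R$, and put $s_\theta=\sqrt{f_\theta}$. For a subdensity $q$, let $T(q)$ be a maximizer of $A_q(\theta)=\langle s_\theta,\sqrt q\rangle$. Throughout, $g$ is a fixed density, not necessarily in the model, and the following conditions hold.

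**(R1)** $\Theta\subset\mathbb R^m$ is compact. The map $\theta\mapsto s_\theta\in L_2$ is continuous, and it is twice continuously differentiable in the interior of $\Theta$, with derivatives $\dot s_\theta$ and $\ddot s_\theta$.

**(R2)** $\theta_g=T(g)$ is unique and interior, and $J=-\langle\ddot s_{\theta_g},\sqrt g\rangle$ is positive definite. The function $w=\dot s_{\theta_g}$ is nonzero in $L_2$ and vanishes a.e. on $\{g=0\}$.

**Proposition 3.** *As $\|\sqrt q-\sqrt g\|_2\to0$, $T(q)$ is eventually unique, and*
$$T(q)-\theta_g=(J^{-1}+o(1))\langle w,\sqrt q\rangle .$$

In particular, the nonparametric efficient influence function of $T$ and its covariance are
$$\psi=\frac{J^{-1}w}{2\sqrt g},\qquad \Sigma_g=\frac14J^{-1}\Big(\int ww^T\Big)J^{-1}.$$
This $\Sigma_g$ is the matrix in Theorem 42 of DV. It is the inverse Fisher information when $g$ belongs to the model.

### 3.2 Private optimization and utility

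Fix a dense sequence $\vartheta_1,\vartheta_2,\dots$ in $\Theta$. The algorithm below is a private Newton–Raphson scheme with a private initial value and a fixed Hessian. Later iterations receive more of the budget. Mechanisms are applied entrywise, with independent noise.

**Algorithm 1 (Layered private Newton–Raphson).**

*Input:* a stable $\hat g$ and a budget $\epsilon$. Put $t=1/(n\sqrt\epsilon)$ and $K=\max\{1,\lceil\log_2(1/t)\rceil\}$.

1. Let $\theta^{(0)}$ maximize $M_{\epsilon/(3K)}(s_\vartheta)$ over $\vartheta\in\{\vartheta_1,\dots,\vartheta_K\}$.
2. Put $\tilde J=-M_{\epsilon/(3m^2)}(\ddot s_{\theta^{(0)}})$.
3. For $l=0,\dots,K-1$, put $\theta^{(l+1)}=\theta^{(l)}+\tilde J^{-1}M_{\epsilon/(6m(K-l)^2)}(\dot s_{\theta^{(l)}})$.

*Output:* $\tilde\theta_n=\theta^{(K)}$. If $\tilde J$ is singular or an iterate is not interior to $\Theta$, output $\theta^{(0)}$.

Write $\hat\theta_n=T(\hat g)$ for the non-private MHDE.

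**Theorem 4 (Utility).** *Algorithm 1 is $\epsilon$-HDP on all of $\mathbb R^n$. There are $\delta,C>0$, not depending on $n$, $\epsilon$ or the data, such that if $t\le\delta$ and $\|\sqrt{\hat g}-\sqrt g\|_2\le\delta$, then for every value of the noise*
$$|\tilde\theta_n-\hat\theta_n|\le C\{t+\Omega(\dot s_{\hat\theta_n},\hat g;t)\}.$$

This already gives the asymptotic equivalence of DV with unconditional privacy.

**Corollary 5.** *Let $\hat g$ be stable, with $\|\hat g-g\|_1\to0$ in probability. Then $\sqrt n|\tilde\theta_n-\hat\theta_n|\to0$ in probability in each of the following cases.*

1. *The budget $\epsilon$ is fixed.*
2. *The budget satisfies $\epsilon_n\ge c_0n^{-\beta}$ with $0\le\beta<2/p-1$, $p\in(1,2)$, and $\dot s_\theta$ is uniformly bounded. Moreover, there are sets $S_n$ such that $\sup_\theta\int_{S_n^c}|\dot s_\theta|^2\le n^{1-2/p}$ and, with probability tending to one, $\inf_{S_n}\hat g\ge c_0n^{-2(1-1/p)}$.*

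Assumption (U3) of DV supplies such sets. Here it is used only for accuracy, and for a fixed budget it is not needed at all.

### 3.3 A spacing estimator

To reach the optimal region, the amount of smoothing should adapt to the size of $g$. Put $k=\lceil\log^2n\rceil$ and $Z_i=(X_{(i)}+\dots+X_{(i+k-1)})/k$. Define
$$\hat g(x)=\frac{k}{n(X_{(i+k)}-X_{(i)})}\quad\text{for }Z_i<x<Z_{i+1},\quad1\le i\le n-k,\tag{3}$$
and $\hat g=0$ elsewhere. A cell with a zero denominator is empty, and every other cell has mass $1/n$.

**Proposition 6 (Sensitivity).** *The estimator (3) is stable.*

### 3.4 Efficiency of PMHDEs

Two quantities determine whether efficiency is possible. The first is the tail modulus
$$\omega(t)=\Omega(w,g;t)=\sup\Big\{\int_S|w|\sqrt g:\ g(S)\le t\Big\}.$$
Up to constants, it is the largest contribution to $\mathbf E_g|\psi|$ from an event of probability $t$.

The second measures smoothness. For a density $q$ and a bounded interval $I$, put
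$$d_q(I)=\sqrt{|I|\,q(I)}-\int_I\sqrt q,\qquad e_q(I)=\inf_{c\in\mathbb R^m}\Big\{\sqrt{q(I)}\,\|w-c\|_I+|c|\,d_q(I)\Big\}.$$
By Cauchy–Schwarz, $d_q(I)$ is nonnegative and increases with $I$. The quantity $e_q(I)$ vanishes when $q$ and $w$ are constant on $I$. For unbounded $I$, put $e_q(I)=\sqrt{q(I)}\|w\|_I$. Let
$$\mathcal E_q(u)=\sup\sum_Ie_q(I),$$
the supremum being over finite families of disjoint intervals, each with $q(I)\le u$. Taking $c=0$ shows that $\mathcal E_q(u)\le\|w\|_2$.

**Definition 7.** Let $\alpha>0$.

1. The density $g$ is *$\alpha$-smooth* if $\sup_{u>0}u^{-\alpha}\mathcal E_g(u)<\infty$.
2. A sequence of densities $g_n$ is *$\alpha$-admissible* if $g/2\le g_n\le2g$, $\|g_n-g\|_1\to0$, and $\sup_{n,u}u^{-\alpha}\mathcal E_{g_n}(u)<\infty$. It is *local* if also $T(g_n)-\theta_g=O(n^{-1/2})$.
3. Estimators $\check\theta_n$ are *$\alpha$-efficient at $g$* if, for i.i.d. samples from every local $\alpha$-admissible sequence,
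$$\sqrt n\{\check\theta_n-T(g_n)\}=\mathbb G_n\psi+o_P(1),\qquad \mathbb G_n\psi=n^{-1/2}\sum_{i=1}^n\{\psi(X_i)-\mathbf E_{g_n}\psi\}.\tag{4}$$

Requiring (4) along nearby sequences excludes estimators that have $g$ built into them. Section 4 verifies smoothness for standard families. We can now state the main result.

**Theorem 8.** *Assume (R1)–(R2), let $g$ be $\alpha$-smooth, and put $t_n=1/(n\sqrt{\epsilon_n})$. Let $\tilde\theta_n$ be the $\epsilon_n$-HDP output of Algorithm 1 applied to (3).*

1. *If $\alpha>1/2$ and $t_n\to0$, then under every $\alpha$-admissible sequence*
$$\tilde\theta_n-T(g_n)=n^{-1/2}\mathbb G_n\psi+O_P(\omega(t_n))+o_P\big(n^{-1/2}+|T(g_n)-\theta_g|\big).$$
2. *A sequence of $\epsilon_n$-HDP estimators that is $\alpha$-efficient at $g$ exists if and only if*
$$\alpha>1/2\qquad\text{and}\qquad\sqrt n\,\omega(t_n)\to0.\tag{5}$$
*Under (5), $\tilde\theta_n$ is such a sequence. In particular, $\sqrt n(\tilde\theta_n-\theta_g)\overset d\to N(0,\Sigma_g)$ under $g$.*
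3. *If $t_n\to0$, there are $c_0>0$ and an $\alpha$-admissible sequence such that, for large $n$, every $\epsilon_n$-HDP estimator $\check\theta_n$ satisfies*
$$\max_{q\in\{g,g_n\}}\mathbf P_q\{|\check\theta_n-T(q)|\ge c_0\,\omega(t_n)\}\ge3/8.$$

**Remark 9.**

1. The estimator does not depend on $g$, $\alpha$ or $\omega$.
2. Part 3 shows that the privacy term in part 1 has the right order also when efficiency fails.
3. Since $\psi\in L_2(g)$, we have $\omega(t)=o(\sqrt t)$. Every fixed budget therefore meets the second condition in (5).
4. The condition $\alpha>1/2$ is necessary even for non-private estimators. Privacy thus demands no additional smoothness.

### 3.5 Private confidence intervals

The privacy guarantee covers the joint release of $\tilde J$ and $\tilde\theta_n$. Hence
$$\tilde\Sigma=\tfrac14\tilde J^{-1}\Big(\int\dot s_{\tilde\theta_n}\dot s_{\tilde\theta_n}^T\Big)(\tilde J^{-1})^T$$
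costs no further budget. Under (5), Sections 6.3 and 6.6 give $\tilde J\to J$ in probability, so $\tilde\Sigma\to\Sigma_g$. If $(\Sigma_g)_{jj}>0$, the interval $\tilde\theta_{n,j}\pm z_{1-a/2}(\tilde\Sigma_{jj}/n)^{1/2}$ has asymptotic coverage $1-a$.

## 4 Examples

**Proposition 10.** *Let $1/4<\nu\le1$. In each case below, $g$ is $\alpha$-smooth for some $\alpha>1/2$.*

1. *We have $|w(x)|+|w'(x)|\le Ce^{-c_0x^2}$ and $g>0$. Moreover, $\mathbb R$ splits into finitely many intervals, on each of which $|\log g(x)-\log g(y)|\le C(1+|x|)|x-y|^\nu$ for $|x-y|\le1$.*
2. *The density $g$ vanishes outside $[0,1]$. On $[0,1]$, $w$ is Lipschitz, $\sqrt g$ is $\nu$-Hölder, and $\int_0^1g^{-\gamma/2}<\infty$ for some $\gamma>1/(2\nu)$.*

The first case covers normal location and scale models fitted to normal mixtures, Student laws, or the discontinuous gross-error densities simulated by DV. The second allows $g$ to have zeros.

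The modulus $\omega$ is found by integrating $|w|\sqrt g$ over an upper level set of $|w|/\sqrt g$. For the model $N(\theta,1)$ and $g=N(0,\sigma^2)$ with $\sigma\le1$, this set is $\{|x|>a\}$. Then $t\asymp a^{-1}e^{-a^2/(2\sigma^2)}$ and $\omega(t)\asymp e^{-a^2(1+\sigma^{-2})/4}$. The table lists this and similar cases, for $\alpha>1/2$.

| Setting | Order of $\omega(t)$ | Efficiency is possible if and only if |
|---|---|---|
| Bounded $\psi$, e.g. $N(\theta,1)$ with $\sigma>1$ | $t$ | $n\epsilon_n\to\infty$ |
| $N(\theta,1)$ with $\sigma\le1$ | $(t\sqrt{\log(1/t)})^{(1+\sigma^2)/2}$ | $n^{2\sigma^2/(1+\sigma^2)}\epsilon_n/\log n\to\infty$ |
| Correct normal location–scale model | $t\log(1/t)$ | $n\epsilon_n/\log^2n\to\infty$ |
| $\mathbf P_g(\lvert\psi\rvert>y)\asymp y^{-\gamma}$, $\gamma>2$ | $t^{1-1/\gamma}$ | $n^{(\gamma-2)/(\gamma-1)}\epsilon_n\to\infty$ |

Privacy is therefore expensive when the data are scarce where the model expects them. Tails heavier than those of the model do not have this effect.

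To compare with DV, take $\sigma=1$ and put $\beta_0=2/p-1$. Their assumption (U3) uses a point $a_n$ with $g(a_n)\le n^{-\beta_0}$, at which the kernel estimate has mean at most $n^{-\beta_0+o(1)}$. Since their bandwidth is $o(n^{-1/4})$, (U3) also requires this estimate to be at least $c_0n^{-3(1-\beta_0)/4}$. By Markov's inequality, the probability of (U3) tends to zero unless $\beta_0\le3/7$.

## 5 Extensions and concluding remarks

The threshold is unchanged under pure differential privacy.

**Theorem 11.** *Under the assumptions of Theorem 8, a sequence of pure $\sqrt{\epsilon_n}$-DP estimators that is $\alpha$-efficient at $g$ exists if and only if (5) holds.*

The estimator in Theorem 11 uses a clipping level chosen from the tail of $\psi$. We do not claim that it adapts as the HDP estimator does.

The lower bounds concern the functional $T$ near $g$. They do not apply to estimators that are only required to be efficient within the parametric model. Theorems 2 and 4 hold on any sample space, with the same proofs. The spacing estimator uses the order of the real line, and we do not obtain a multivariate analogue of Theorem 8.

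## 6 Proofs

### 6.1 Proof of Theorem 2

Fix a number $v>0$ and consider $z\mapsto(z\chi_j(v/\sqrt z))_j\in\ell_1$, extended continuously by zero at $z=0$. Its derivative has entries $\chi_j(y)-y\chi_j'(y)/2$, where $y=v/\sqrt z$. If $y=2^iu$ with $1<u<2$, the nonzero entries are $2-u/2$ and $u/2-1$. Their absolute values sum to at most 2. The map is therefore 2-Lipschitz, and the same holds for $v\le0$. Integration and stability give
$$\sum_j|V_j(D)-V_j(D')|\le4/n .$$

The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has $L_2$ norm $\pi/2$. Translates at distance $a$ therefore have $HD^2\le\pi^2a^2/4$. Since $HD^2$ is subadditive over countable products, the laws of $(V_j+\tau\xi_j)_j$ at $D$ and $D'$ satisfy
$$HD^2\le\frac{\pi^2}{4}\Big(\frac4{n\tau}\Big)^2=\epsilon .$$
Privacy follows by post-processing.

Because $|\xi_j|\le1$, the number $S_\tau(V_j+\tau\xi_j)$ lies between $0$ and $V_j$, and within $2\tau$ of $V_j$. As $\sum_j2^j|V_j|\le\int|v|\sqrt{\hat g}$, the series converges absolutely. Its error is at most $\sum_j2^j\min(|V_j|,2\tau)$.

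Fix $B>0$. The terms with $2^j\le4B$ contribute at most $16B\tau$. If $2^j>4B$ and $\chi_j(y)\ne0$, then $|y|>2B$, so $|y|\le2(|y|-B)$. These terms contribute at most $2\Lambda(v,\hat g;B)$. The error is thus at most $16\,\Omega(v,\hat g;\tau)$, and (2) completes the proof. ∎

### 6.2 Proof of Proposition 3

We have $\sup_\Theta|A_q-A_g|\le\|\sqrt q-\sqrt g\|_2$. By compactness, all maximizers of $A_q$ tend to $\theta_g$. The matrix $J_q(\theta)=-\langle\ddot s_\theta,\sqrt q\rangle$ tends to $J$ as $(\theta,\sqrt q)\to(\theta_g,\sqrt g)$. Hence $A_q$ is eventually strictly concave on a fixed ball around $\theta_g$, which gives uniqueness. Finally,
$$0=\nabla A_q(T(q))=\langle w,\sqrt q\rangle-\bar J\,(T(q)-\theta_g),$$
where $\bar J\to J$ is the average of $J_q$ over the segment from $\theta_g$ to $T(q)$. ∎

### 6.3 Proof of Theorem 4

Each of the three steps spends at most $\epsilon/3$, since $\sum j^{-2}<2$. This proves privacy.

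By Theorem 2 and (2), a call with budget $a\epsilon$, $a\le1$, has error at most
$$32\pi a^{-1/2}\Omega(v,\hat g;t)\le32\pi a^{-1/2}\|v\|_2\sqrt t .$$
As $\delta\to0$ we have $K\to\infty$ and $K\sqrt t\to0$. The errors in step 1 therefore vanish and $A_g(\theta^{(0)})\to A_g(\theta_g)$. Hence $\theta^{(0)}\to\theta_g$ and $\tilde J\to J$, uniformly over the datasets in question and the noise.

Choose $\rho$, and then $\delta$, small enough that the following hold. The closed ball of radius $2\rho$ around $\theta_g$ is interior to $\Theta$. On this ball, $|\mathrm{Id}-\tilde J^{-1}J_{\hat g}(\theta)|\le1/4$. Both $\theta^{(0)}$ and $\hat\theta_n$ are within $\rho/2$ of $\theta_g$.

Put $E_l=|\theta^{(l)}-\hat\theta_n|$ and $\Omega_*=\Omega(\dot s_{\hat\theta_n},\hat g;t)\le C\sqrt t$. Suppose $E_l\le\rho$. Since $\nabla A_{\hat g}(\hat\theta_n)=0$,
$$E_{l+1}\le E_l/4+CN_l,\tag{6}$$
where $N_l$ is the norm of the error in the gradient released at step $l$. By subadditivity and (2),
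$$N_l\le C(K-l)(\Omega_*+E_l\sqrt t).$$
For small $\delta$ it follows that $E_{l+1}\le E_l/2+C(K-l)\Omega_*\le\rho$. By induction,
$$E_K\le2^{-K}\rho+C\Omega_*\sum_{j\ge1}j2^{1-j}\le C(t+\Omega_*).\qquad∎$$

### 6.4 Proof of Corollary 5

In the first case, $t\asymp1/n$. Fix $a>0$, and put $B=a/\sqrt t$ and $S=\{|w|>B\sqrt{\hat g}\}$. Then
$$g(S)\le\|\hat g-g\|_1+\|w\|_2^2/B^2=o_P(1).$$
The finite measure $|w|^2dx$ is absolutely continuous with respect to $g\,dx$, so $\int_S|w|^2=o_P(1)$. By (1), applied to $w1_S$,
$$\Omega(w,\hat g;t)\le\sqrt t\,\{a+o_P(1)/a\}.$$
As $a$ is arbitrary, this is $o_P(\sqrt t)$. Replacing $w$ by $\dot s_{\hat\theta_n}$ adds $o_P(\sqrt t)$, by (2).

In the second case, split $\dot s_\theta$ over $S_n$ and $S_n^c$. Use $B=Cn^{1-1/p}$ for the first part and (2) for the second. With probability tending to one,
$$\Omega(\dot s_{\hat\theta_n},\hat g;t)\le Ctn^{1-1/p}+\sqrt t\,n^{1/2-1/p}=O(n^{\beta/2-1/p})=o(n^{-1/2}).$$
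Theorem 4 gives both claims. ∎

### 6.5 Proof of Proposition 6

For $x_1\le\dots\le x_N$ with $N\ge k$, let $\lambda$ be the function (3) without the factor $1/n$. Insert one point, of rank $j$, and mark the new quantities by primes. We claim that $\lambda'\ge\lambda$ a.e.

Since $x_i'\le x_i\le x'_{i+1}$, we have $Z_i'\le Z_i\le Z'_{i+1}\le Z_{i+1}\le Z'_{i+2}$. Let $z\in(Z_i,Z_{i+1})$.

- If $z<Z'_{i+1}$, then $z$ lies in the new cell $i$. As $Z_i\ne Z'_{i+1}$, we must have $i<j$. Thus $x_i'=x_i$, and $x'_{i+k}-x'_i\le x_{i+k}-x_i$.
- If $z>Z'_{i+1}$, then $z$ lies in the new cell $i+1$. As $Z'_{i+1}\ne Z_{i+1}$, we must have $i+k\ge j$. Thus $x'_{i+k+1}=x_{i+k}$, and $x'_{i+k+1}-x'_{i+1}\le x_{i+k}-x_i$.

This proves the claim. Next, $\int\lambda=N-k-\#\{i:x_{i+k}=x_i\}$, and insertion cannot decrease the last count. Hence $\|\lambda'-\lambda\|_1=\int\lambda'-\int\lambda\le1$. Two adjacent datasets arise from a common dataset by one insertion each, which gives the bound $2/n$. ∎

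### 6.6 Proof of Theorem 8: the upper bound

Let $U_1,\dots,U_n$ be i.i.d. uniform on the circle $\mathbb R/\mathbb Z$, with $n>2k+2$. Let $\Gamma_i$ be the arc from $U_{(i)}$ to $U_{(i+k)}$, with indices modulo $n$, and put $y_i=n|\Gamma_i|/k$. Almost every point lies in exactly $k$ arcs. Define
$$W_h(\phi)=\frac1k\sum_{i=1}^nh(y_i)\int_{\Gamma_i}\phi .$$

**Lemma 12.** *If $h$ is $L$-Lipschitz and $\phi\in L_2(0,1)$ has mean zero, then $\mathbf E|W_h(\phi)|^2\le625L^2\|\phi\|_2^2/n$.*

*Proof.* Rotation invariance gives $\mathbf EW_h(\phi)=0$. Let $W^-$ be the same sum computed without $U_1$, keeping the factor $n/k$. Let $\Gamma$ be the arc extending $k$ sample points to either side of $U_1$.

For a point $u$, let $\ell_1<\ell_2<\cdots$ and $r_1<r_2<\cdots$ be its distances to the sample points on its left and right. The arcs covering $u$ have lengths $\ell_a+r_{k+1-a}$, $1\le a\le k$. Deleting $U_1$ changes these lengths only if $u\in\Gamma$. If $U_1$ is the $b$th point to the right of $u$, the changes are nonnegative and telescope to $r_{k+1}-r_b\le|\Gamma|$. The left side is symmetric. Hence
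$$|W_h(\phi)-W^-|^2\le\Big(\frac{Ln}{k^2}|\Gamma|\int_\Gamma|\phi|\Big)^2\le\frac{L^2n^2}{k^4}|\Gamma|^3\int_\Gamma|\phi|^2 .$$
Given its length, $\Gamma$ is uniformly positioned. Also $|\Gamma|\sim\mathrm{Beta}(2k,n-2k)$, so $\mathbf E|\Gamma|^4\le(5k/n)^4$. The right side therefore has mean at most $625L^2\|\phi\|_2^2/n^2$. The Efron–Stein inequality bounds the variance by $n\mathbf E|W_h(\phi)-W^-|^2$. ∎

Now sample from $q=g_n$, with distribution function $G_n$, and put $U_i=G_n(X_i)$. Let $\eta_n=(\log n)^{-1/4}$. The arc starting at a given $U_j$ has a $\mathrm{Beta}(k,n-k)$ length. Chernoff's bound and a union bound show that
$$\max_i|y_i-1|\le\eta_n\tag{7}$$
with probability at least $1-2ne^{-c_0k\eta_n^2}\to1$. Take $n$ so large that $\eta_n\le1/2$. The pathwise bounds below are on the event (7).

For $i\le n-k$, put $I_i=(X_{(i)},X_{(i+k)})$ and $F_i=(Z_i,Z_{i+1})\subset I_i$. Then $q(I_i)=ky_i/n$, $|F_i|=|I_i|/k$, and
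$$\int_{F_i}\sqrt{\hat g}=\frac{\sqrt{|I_i|\,q(I_i)}}{k\sqrt{y_i}}.\tag{8}$$

**Step 1: consistency.** Let $v\ge0$ be continuous and supported on a compact interval $S$. By (8) and Cauchy–Schwarz,
$$\langle v,\sqrt{\hat g}\rangle\ge\frac1{k\sqrt{1+\eta_n}}\sum_i\big(\inf_{I_i}v\big)\int_{I_i}\sqrt q .$$
Split the $I_i$ into $k$ families according to $i$ modulo $k$. Each family, with two half-lines added, partitions $\mathbb R$ up to endpoints into intervals of $q$-mass at most $2k/n$.

Fix $\ell>0$, and treat separately the intervals shorter and longer than $\ell$. The sum over one family then differs from $\langle v,\sqrt q\rangle$ by at most
$$\sqrt{|S|}\sup_{|x-y|\le\ell}|v(x)-v(y)|+(|S|/\ell+4)\|v\|_2\sqrt{2k/n}.$$
Hence $\langle v,\sqrt{\hat g}\rangle\ge\langle v,\sqrt g\rangle-o(1)$. Approximating $\sqrt g$ in $L_2$ by such $v$ gives
$$\|\sqrt{\hat g}-\sqrt g\|_2^2\le2-2\langle\sqrt g,\sqrt{\hat g}\rangle\to0 .$$

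**Step 2: reduction to uniform spacings.** Put $a_i=q(I_i)^{-1}\int_{I_i}w\sqrt q$ and $\mathcal E_n=\mathcal E_q(4k/n)$. Since $\alpha>1/2$, we have $\mathcal E_n=o(n^{-1/2})$. We claim that
$$\sum_{i=1}^{n-k}\int_{F_i}\big|w\sqrt{\hat g}-\sqrt{y_i}\,a_i\hat g\big|\le6\mathcal E_n.\tag{9}$$
For any $c\in\mathbb R^m$, (8) bounds the $i$th term by
$$\int_{F_i}|w-c|\sqrt{\hat g}+\frac1{k\sqrt{y_i}}\Big\{|c|\,d_q(I_i)+\int_{I_i}|w-c|\sqrt q\Big\}.$$
Group the indices into consecutive blocks of size $k$, the last possibly shorter. For each block, the union $I^*$ of its $I_i$ is an interval with $k/(2n)\le q(I^*)\le4k/n$.

Use a single $c$ within a block. The first terms sum to at most $\sqrt{k/n}\,\|w-c\|_{I^*}$. The other terms sum to at most $\sqrt2\{|c|d_q(I^*)+\sqrt{q(I^*)}\|w-c\|_{I^*}\}$. Optimizing over $c$, the block contributes at most $2\sqrt2\,e_q(I^*)$. Alternate blocks have disjoint intervals $I^*$, and (9) follows.

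From (9) and Jensen's inequality, for every $B>0$,
$$\Lambda(w,\hat g;\sqrt2B)\le6\mathcal E_n+\frac{\sqrt2}n\sum_i(|a_i|-B)_+\le6\mathcal E_n+2\sqrt2\,\Lambda(w,q;B).$$
Since $g/2\le q\le2g$, we also have $\Lambda(w,q;\sqrt2B)\le\sqrt2\,\Lambda(w,g;B)$. Therefore
$$\Lambda(w,\hat g;2B)\le4\Lambda(w,g;B)+6\mathcal E_n,\qquad \Omega(w,\hat g;t)\le4\omega(t)+6\mathcal E_n.\tag{10}$$

Put $\phi_n=(w/\sqrt{g_n})\circ G_n^{-1}$ and $h_0(y)=y^{-1/2}$. For $i\le n-k$, the $i$th term of $W_{h_0}(\phi_n)$ equals $\sqrt{y_i}\,a_i/n$. The other $k$ arcs correspond to subsets of the half-lines $(-\infty,X_{(k)})$ and $(X_{(n-k+1)},\infty)$, each of $q$-mass at most $2k/n$. They contribute at most $\sqrt2\,\mathcal E_n$ in total. Thus (9) gives
$$\langle w,\sqrt{\hat g}\rangle=W_{h_0}(\phi_n)+o_P(n^{-1/2}).\tag{11}$$

**Step 3: linearization.** Let $G$ be the distribution function of $g$. The function $\phi=(w/\sqrt g)\circ G^{-1}$ has mean $\langle w,\sqrt g\rangle=0$. For continuous $\zeta$ on $[0,1]$,
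$$\|\phi_n-\zeta\|_2=\|w-\sqrt{g_n}\,\zeta\circ G_n\|_2\to\|\phi-\zeta\|_2 .$$
Hence $\phi_n\to\phi$ in $L_2$. Put $b_n=\int\phi_n=\langle w,\sqrt{g_n}\rangle$ and $\phi_n^0=\phi_n-b_n$.

Let $\bar y$ be the projection of $y$ onto $[1-\eta_n,1+\eta_n]$. Put $h_1(y)=1/\bar y$ and $h_2(y)=(\bar y^{-1/2}-1)^2$. On (7) we have $2h_0=1+h_1-h_2$ at every $y_i$, so
$$W_{h_0}(\phi_n)=b_n\cdot\frac1n\sum_i\sqrt{y_i}+\tfrac12W_{h_1}(\phi_n^0)-\tfrac12W_{h_2}(\phi_n^0).$$
The first term is $b_n(1+o(1))$. The Lipschitz constant of $h_2$ is $O(\eta_n)$, so the last term is $o_P(n^{-1/2})$ by Lemma 12.

For mean-zero $\zeta$, put $R_n(\zeta)=W_{h_1}(\zeta)-n^{-1}\sum_i\zeta(U_i)$. This is linear in $\zeta$, and Lemma 12 gives $n\mathbf E|R_n(\zeta)|^2\le C\|\zeta\|_2^2$. On (7),
$$W_{h_1}(\zeta)=\frac1n\sum_i\frac1{|\Gamma_i|}\int_{\Gamma_i}\zeta .$$
Hence $R_n(\zeta)=O(k/n)$ when $\zeta$ is Lipschitz on the circle. Such functions approximate $\phi$, and $\phi_n^0\to\phi$, so $R_n(\phi_n^0)=o_P(n^{-1/2})$.

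Finally, $n^{-1/2}\sum_i\phi_n^0(U_i)=\mathbb G_n(w/\sqrt{g_n})$. This differs from $\mathbb G_n(w/\sqrt g)$ by $o_P(1)$, because $\int|w|^2(1-\sqrt{g_n/g})^2\to0$ by dominated convergence. With (11),
$$\langle w,\sqrt{\hat g}\rangle=b_n+n^{-1/2}J\,\mathbb G_n\psi+o_P(n^{-1/2}+|b_n|).$$

**Step 4: conclusion.** Apply Proposition 3 to $g_n$ and to $\hat g$. It gives $|b_n|\asymp|T(g_n)-\theta_g|$ and
$$\hat\theta_n-T(g_n)=n^{-1/2}\mathbb G_n\psi+o_P(n^{-1/2}+|b_n|).\tag{12}$$
By Theorem 4, (2) and (10), with probability tending to one,
$$|\tilde\theta_n-\hat\theta_n|\le C\{t_n+\omega(t_n)+\mathcal E_n+\sqrt{t_n}\,|\hat\theta_n-\theta_g|\}.$$
Concavity gives $t_n\le\omega(t_n)/\omega(1)$ for $t_n\le1$. This proves part 1.

Condition (5) implies $t_n\to0$, so sufficiency in part 2 follows. Since $g_n\le2g$ and $g_n\to g$, Lindeberg's theorem gives $\mathbb G_n\psi\overset d\to N(0,\Sigma_g)$ along every admissible sequence. ∎

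### 6.7 Proof of Theorem 8: the lower bounds

Write $r=\sqrt g$. For a bounded interval with $g(I)>0$, put $\bar r=\sqrt{g(I)/|I|}$. Expanding the square gives $\|r-\bar r\|_I^2=2\bar r\,d_g(I)$. For any density $q$,
$$\min_{a\in\mathbb R}\|\sqrt q-a\|_I^2=q(I)-\frac1{|I|}\Big(\int_I\sqrt q\Big)^2\ge\sqrt{q(I)/|I|}\;d_q(I).$$
Consequently, if $g/2\le q\le2g$, then
$$d_q(I)\le\frac{\sqrt2}{\bar r}\,\|\sqrt q-a\|_I^2\qquad\text{for every }a\in\mathbb R.\tag{13}$$
For such $q$, we have $e_q(I)\le\sqrt2\,e_g(I)$ directly when $I$ is unbounded or $g(I)=0$.

**Step 1: a tail perturbation.** Let $\kappa(u)=\min\{1,(2u-1)_+\}$ and $Y=|w|/r$. For small $t$, continuity allows us to choose $B$ with $\mathbf E_g\kappa(Y/B)=t$. Write $\kappa$ for $\kappa(Y/B)$. Then $B\kappa\le2Y\kappa$ and $(Y-B)_+\le Y\kappa$. Also $Y\kappa\le B'\kappa+(Y-B')_+$ for all $B'>0$. Hence
$$\omega(t)/3\le\mathbf E_g[Y\kappa]\le\omega(t).$$

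For $y\in\mathbb R^m$, put $\zeta_j(y)=y_j\kappa(|y|)/|y|$, with $\zeta_j(0)=0$. Since $\sum_jy_j\zeta_j(y)=|y|\kappa(|y|)$, some $\zeta=\zeta_j$ satisfies $\int w_jr\,\zeta(w/(Br))\ge\omega(t)/(3m)$. Let $q_t$ be the density proportional to
$$g\,\{1+\tfrac1{10}\zeta(w/(Br))\}^2 .$$
The displayed function is within $0.21t$ of $g$ in $L_1$. Thus $\mathrm{TV}(q_t,g)\le t/4$, and $g/2\le q_t\le2g$. As $\langle w,r\rangle=0$, we get $|\langle w,\sqrt{q_t}\rangle|\asymp\omega(t)$. By Proposition 3,
$$|T(q_t)-\theta_g|\asymp\omega(t)\qquad(t\to0).\tag{14}$$

We next check that smoothness is preserved. The function $\zeta$ is Lipschitz, with $|\zeta|\le1$ and $|y||\nabla\zeta(y)|\le C$. It follows that $z\mapsto z\zeta(y/z)$ is $C$-Lipschitz on $[0,\infty)$, uniformly in $y$. Treating $|y-y_0|\ge|y_0|/2$ and its complement separately, we also obtain
$$|y_0|\,|\zeta(y)-\zeta(y_0)|\le C|y-y_0| .$$
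Given $c\in\mathbb R^m$, put $\Delta=\zeta(w/(B\bar r))-\zeta(c/(B\bar r))$. The first property gives a constant $a$ with $|\sqrt{q_t}-a|\le C|r-\bar r|+C\bar r|\Delta|$ on $I$. The second gives $|c|\Delta^2\le C|w-c|$. By (13),
$$|c|\,d_{q_t}(I)\le C|c|\,d_g(I)+C\bar r\int_I|w-c|\le C\big\{|c|\,d_g(I)+\sqrt{g(I)}\,\|w-c\|_I\big\}.$$
Therefore $\mathcal E_{q_t}(u)\le C\mathcal E_g(2u)$, uniformly in $t$ and $u$.

**Step 2: the privacy constraint.** Let $t\le t_n$. Take i.i.d. pairs $(X_i,X_i')$ from a maximal coupling of $g$ and $q_t$. The expected number of differing entries is at most $nt/4$. Each differing entry changes the output law of an $\epsilon_n$-HDP estimator by at most $\sqrt{\epsilon_n}$ in TV. The two outputs can therefore be coupled to agree with probability at least $3/4$.

When they agree, one of the two errors is at least $|T(q_t)-\theta_g|/2$. Taking $g_n=q_{t_n}$ for large $n$ and using (14) proves part 3.

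Now suppose that $\sqrt n\,\omega(t_n)\ge c_0$ along a subsequence. Choose $t_n'\le t_n$ with $\omega(t_n')=c_0/\sqrt n$, so that $t_n'\to0$. Put $g_n=q_{t'_n}$ for large $n$ in the subsequence, and $g_n=g$ otherwise. This sequence is local and $\alpha$-admissible, as is the constant sequence $g$. Under the coupling,
$$\mathbf E|\psi(X_1)-\psi(X_1')|^2\le2\int|\psi|^2|g_n-g|\to0 .$$
The two versions of $\mathbb G_n\psi$ thus differ by $o_P(1)$. If (4) held for both sequences, subtracting on the event that the outputs agree would give $\sqrt n\,|T(g_n)-\theta_g|\to0$. This contradicts (14). Hence the second condition in (5) is necessary.

**Step 3: the smoothness constraint.** Let $\alpha\le1/2$. Since $\phi=(w/\sqrt g)\circ G^{-1}$ is nonzero, there is $u_0\in(0,1)$ with $b=\int_0^{u_0}\phi\ne0$. Fix a positive integer $R$, and divide $[0,u_0]$ into $N=Rn$ equal cells. Let $H_j$ equal $1$ and $-1$ on the two halves of the $j$th cell, and zero elsewhere. For $n\ge16$, $\delta=n^{-1/4}$ and $\sigma\in\{-1,1\}^N$, define the density
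$$q_\sigma=g\,\Big(1+\delta\sum_j\sigma_jH_j\circ G\Big).$$

If $q_\sigma/g$ is $g$-a.e. constant on $I$, then $e_{q_\sigma}(I)\le\sqrt2\,e_g(I)$. For any other bounded $I$, (13) with $a=\bar r$ gives
$$d_{q_\sigma}(I)\le Cd_g(I)+C\delta^2\sqrt{|I|g(I)}.$$
Moreover,
$$|c|\sqrt{|I|g(I)}\le|c|\,d_g(I)+\sqrt{g(I)}\,\|w-c\|_I+\int_I|w|r .$$
Hence $e_{q_\sigma}(I)\le Ce_g(I)+C\delta^2\int_I|w|r$. A disjoint family contains at most $2N$ intervals of this second kind. If each has $q_\sigma$-mass at most $u$, their total $g$-mass is at most $4Nu$. By Cauchy–Schwarz,
$$\mathcal E_{q_\sigma}(u)\le C\mathcal E_g(2u)+C\delta^2\sqrt{Nu}=C\mathcal E_g(2u)+C\sqrt{Ru}.$$
Since $\alpha\le1/2$ and $\mathcal E_{q_\sigma}\le\|w\|_2$, every sequence $q_{\sigma_n}$ is $\alpha$-admissible.

For $h\in\{0,\pm1\}$ we can write $\sqrt{1+\delta h}=1-a_\delta h^2+a_\delta'h$, with $a_\delta\sim\delta^2/8$ and $|a'_\delta|\le\delta$. Thus
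$$\langle w,\sqrt{q_\sigma}\rangle=-a_\delta b+a_\delta'\sum_j\sigma_j\int\phi H_j .$$
For uniform $\sigma$, the last term has second moment at most $\delta^2\|\phi\|_2^2/N=O(n^{-3/2})$. Its norm is therefore at most $n^{-5/8}$ on a set of signs with probability tending to one. Uniformly on this set,
$$\sqrt n\{T(q_\sigma)-\theta_g\}\to\mu=-J^{-1}b/8\ne0 .$$

Suppose that $\check\theta_n$, private or not, is $\alpha$-efficient. Then $\sqrt n(\check\theta_n-\theta_g)$ converges in law to $N(\mu,\Sigma_g)$ along every sequence of signs from these sets. It therefore has the same limit under the mixture $\bar P_n=2^{-N}\sum_\sigma q_\sigma^{\otimes n}$. Under $g^{\otimes n}$ its limit is $N(0,\Sigma_g)$. However, for independent uniform $\sigma,\sigma'$,
$$1+\chi^2(\bar P_n,g^{\otimes n})=\mathbf E\Big(1+\frac{\delta^2u_0}N\sum_j\sigma_j\sigma_j'\Big)^n\le\exp\Big(\frac{n^2\delta^4}{2N}\Big)=e^{1/(2R)}.$$
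The TV distance between the two normal limits is thus at most $(e^{1/(2R)}-1)^{1/2}$. As $\mu$ does not depend on $R$, this fails for large $R$. ∎

### 6.8 Proof of Proposition 10

Consider disjoint intervals with $g(I)\le u$, where $u$ is small. Write $\operatorname{osc}_I$ for oscillation on $I$. Taking $c$ to be a value of $w$ on $I$ gives
$$e_g(I)\le|I|\Big\{\bar r\operatorname{osc}_Iw+\sup_I|w|\,\frac{(\operatorname{osc}_Ir)^2}{2\bar r}\Big\}.\tag{15}$$

*Case 1.* Let $\underline g_j$ be the infimum of $g$ on $[j-1,j+2]$. On that interval, $\log g$ oscillates by at most $C(1+|j|)$. Consequently $\underline g_j\ge e^{-C(1+j^2)}$.

Suppose $|I|\le1$ and the left endpoint of $I$ lies in $[j,j+1)$. Then $|I|\le u/\underline g_j$. If $I$ contains no break point and $\alpha\le\min(1,2\nu)$, then (15) gives
$$e_g(I)\le Ce^{-c_0j^2}\,\underline g_j^{1/2}\,|I|\,(|I|+|I|^{2\nu})\le Ce^{-c_0j^2}\,\underline g_j^{1/2-\alpha}\,u^\alpha|I| .$$
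These terms sum to $O(u^\alpha)$ when $\alpha-1/2>0$ is small enough. Boundedly many short intervals contain a break point, and taking $c=0$ shows that each contributes $O(u)$.

An interval longer than one can meet $[j,j+1]$ only if $\underline g_j\le u$, which forces $1+j^2\ge c_0\log(1/u)$. At most two such intervals meet each $[j,j+1]$. With $c=0$, they contribute at most
$$2\sqrt u\sum_{j:\,\underline g_j\le u}\|w\|_{[j,j+1]}=O(u^{1/2+c_0}).$$

*Case 2.* Decrease $\gamma$ if necessary, so that $1/(2\nu)<\gamma\le2$. Put $a=u^{\nu/(2\nu+1)}$. Let $I\subset[0,1]$ and $h=\sup_Ir$. Within distance $c_0h^{1/\nu}$ of a maximizing point, $r\ge h/2$. Since $g(I)\le u$, there is a constant $C_1\ge2$ such that either $h\le C_1a$, or $r\ge h/2\ge a$ throughout $I$.

In the first situation, taking $c=0$ gives $e_g(I)\le Ca|I|\le Ca\int_I(a/r)^\gamma$. In the second, $|I|\le4u/r^2$ on $I$, and (15) gives
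$$e_g(I)\le C\int_I\Big(\frac ur+\frac{u^{2\nu}}{r^{4\nu+1}}\Big)\le Ca\int_I\big\{(a/r)^{1+1/\nu}+(a/r)^{4\nu+1}\big\}\le Ca\int_I(a/r)^\gamma .$$
The total is $O(a^{1+\gamma})$, and $\nu(1+\gamma)/(2\nu+1)>1/2$.

At most two intervals meet $[0,1]$ without being contained in it. Hölder's inequality gives $|I\cap[0,1]|\le Cu^{\gamma/(2+\gamma)}$, so each contributes $O(u^{1/2+c_0})$. ∎

### 6.9 Proof of Theorem 11

Necessity follows from Theorem 8, since $\sqrt{\epsilon_n}$-DP implies $\epsilon_n$-HDP.

Assume (5). Then $t_n=o(n^{-1/2})$, so we can choose $B_n\to\infty$ with $B_nt_n+\Lambda(w,g;B_n)=o(n^{-1/2})$. In Algorithm 1, applied to (3), replace each call $M_{a\epsilon_n}(v)$ by
$$\int\operatorname{sign}(v)\min\{|v|\sqrt{\hat g},\,4B_n\hat g\}+\frac{8B_nt_n}{a}L,$$
where $L$ is a fresh standard Laplace variable. The integrand is $4B_n$-Lipschitz in $\hat g$, so the integral has sensitivity at most $8B_n/n$. The call is therefore $a\sqrt{\epsilon_n}$-DP. The fractions $a$ sum to at most one, which proves privacy.

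The error of a call is at most $\Lambda(v,\hat g;4B_n)+8B_nt_n|L|/a$. The first term is at most $\|v\|_2^2/(16B_n)$. Since $K=O(\log n)$, the sum of all the noise terms tends to zero in probability. The initialization and the recursion (6) therefore remain valid, with $E_l\le\rho$ for all $l$, with probability tending to one.

Consider a local $\alpha$-admissible sequence. By (1), (10) and (12), uniformly in $l$,
$$\Lambda(\dot s_{\theta^{(l)}},\hat g;4B_n)\le\Lambda(w,\hat g;2B_n)+\frac{C|\theta^{(l)}-\theta_g|^2}{B_n}\le o_P(n^{-1/2})+\frac{CE_l^2}{B_n}.$$
It follows that
$$E_{l+1}\le E_l/2+o_P(n^{-1/2})+CB_nt_n(K-l)^2L_l,$$
where $L_l$ is a sum of $m$ absolute Laplace variables. Iterating, and using $2^{-K}\le t_n$, gives $E_K=o_P(n^{-1/2})$. Together with (12), this proves (4). ∎
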